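\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\Stab}{Stab}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A Near-Optimal $\alpha$ For Graphical Bilinear Bandits\\
With One Reward Matrix Per Agent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study graphical bilinear bandits in which every agent has its own $d\times d$
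reward matrix, and we ask what fraction $\alpha$ of the optimal reward can be
learned in polynomial time. The answer is $d^{-1/2}$, up to a factor
$O(\sqrt{\log d})$. For every graph and every finite arm set, we give an algorithm
with $\alpha=1/(36\sqrt d)$ and $\alpha$-regret $O(\sqrt T)$, even when an adaptive
adversary changes all the matrices at every round. Conversely, a factor
$C\sqrt{\log d/d}$ is impossible unless $\mathrm{NP}\subseteq\mathrm{BPP}$, even
for fixed and known matrices. We also show that the best factor is
$\Theta(r^{-1/2})$ for $r$ classes of agents and $\tilde\Theta(K^{-1/3})$ for $K$ arms.
\end{abstract}

\section{Introduction}

An operator who tunes a network of antennas or turbines picks a setting for each
device from a common catalogue, and the output of a device depends on the settings
around it. Graphical bilinear bandits \cite{rizk21} model this situation with one
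bilinear reward per edge of a graph. Finding the best joint setting is NP-hard, so
an efficient learner is compared with a fraction $\alpha$ of the optimum. Rizk et
al.\ \cite{rizk22} obtain $\alpha\ge 1/2$ by placing two well-chosen arms on the
two sides of a large cut.

Their method needs all agents to have the same reward matrix, which must also stay
fixed over time. Real devices differ in hardware and surroundings, and
\cite{rizk22} leaves both agent-specific matrices and adversarial rewards open.
The first extension changes the problem substantially. Take $d$ disjoint pairs of
neighbors, the arms $e_1,\dots,e_d$, and the matrix $e_ke_k^\top$ for the $k$-th
pair. An allocation that uses two arms collects at most a fraction $2/d$ of the
optimum. It is then unclear whether a constant $\alpha$ is still possible and, if
not, what replaces it.

\paragraph{Contribution.}
We treat both extensions together and prove nearly matching bounds on $\alpha$ in
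each of three parameters. Below, $C$ is an absolute constant and agents in the same
class share a matrix.
\begin{center}
\begin{tabular}{lcc}
\toprule
Parameter & Achieved with $O(\sqrt T)$ $\alpha$-regret &
Impossible unless $\mathrm{NP}\subseteq\mathrm{BPP}$\\
\midrule
dimension $d$ & $1/(36\sqrt d)$ & $C\sqrt{\ln d/d}$\\
number of classes $r$ & $1/(36\sqrt r)$ & $C/\sqrt r$\\
number of arms $K$ & $1/(24\lceil K^{1/3}\rceil)$ & $C(\ln K)^{4/3}/K^{1/3}$\\
\bottomrule
\end{tabular}
\end{center}
Section~\ref{sec:setting} defines the model. Section~\ref{sec:offline} gives the
main algorithmic step, a randomized rounding that reverses the triangle inequality
in all neighborhoods at once with a loss of $O(\sqrt d)$. Section~\ref{sec:online}
turns it into a bandit algorithm, and Section~\ref{sec:lower} states the
impossibility results. The proofs are in the appendix.

\paragraph{Related work.}
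To our knowledge, earlier guarantees for graphical bilinear bandits
\cite{rizk21,rizk22} all concern a single fixed matrix. With known matrices, our
problem is a special case of Max 2-CSP over an alphabet of size $K$, for which the
best ratio is $\Theta(\log K/K)$ \cite{kkt,kkmo,mnt}. That guarantee can be
exponentially small in $d$. The matching hardness result does not apply here,
because it lets the payoff vary from edge to edge. Welfare maximization has also
been studied for two-action polymatrix games \cite{deligkas} and, over equilibria,
for games with one global aggregate \cite{barman}.

Our rounding combines optimal design \cite{kw,khachiyan} with correlated sampling
\cite{kt}, the latter in its Poisson form \cite{li}. The best-of-three argument
behind the bound in $K$ is in the spirit of \cite{chk}.

General reductions from approximation algorithms to bandit learners have
$\alpha$-regret $O(T^{2/3})$ \cite{kkl,garber,hazan}. Giving up a constant factor
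in $\alpha$ is known to allow faster rates; see \cite{quinn}.
Section~\ref{sec:online} is a short variant of these reductions, close to
response-based approachability \cite{bs}, and we do not claim its principle as new.

Our hardness proofs start from the 2-to-2 Games Theorem \cite{kms} and the
long-code analysis of \cite{kkmo,moo}, a combination also used in \cite{mnt}.
Bounding the value of a noisy game by hypercontractivity is an idea from
\cite{kv}. The new step is to encode the constraints of a game with one matrix per
agent while keeping $d$, $r$ or $K$ small.

\section{Problem setting}\label{sec:setting}

Let $\mathcal G=(V,E)$ be a loopless directed graph with $n$ agents and $m$ edges,
such that $(i,j)\in E$ implies $(j,i)\in E$. Agent $i$ has neighborhood $\N_i$ and
degree $\Delta_i=|\N_i|$. Isolated agents are discarded. The arm set
$\X\subset\R^d$ has $K$ elements. The agents are divided into $r$ known classes,
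and $r=n$ is allowed.

Let $\K$ be the set of profiles $\M=(M_i)_{i\in V}$ of $d\times d$ matrices that
are constant on each class and satisfy $0\le x^\top M_ix'\le1$ for all
$x,x'\in\X$. This is the nonnegativity assumption of \cite{rizk22}, with rewards
scaled to $[0,1]$. The global reward of a joint arm $\x=(x_i)_{i\in V}$ and its
optimum are
\[
W(\M,\x)=\sum_{(i,j)\in E}x_i^\top M_ix_j,\qquad
\OPT(\M)=\max_{\x\in\X^n}W(\M,\x).
\]

At round $t$, an adversary who knows the previous rounds chooses $\M_t\in\K$.
Without seeing it, the learner chooses $\x_t$ and observes, for each edge,
\[
Y_t^{(i,j)}=x_{t,i}^\top M_{t,i}\,x_{t,j}+\eta_t^{(i,j)}.
\]
Given the past, $\M_t$ and $\x_t$, each noise term is centered and has variance at
most $\sigma^2$. The $\alpha$-regret is
\[
R_\alpha(T)=\E\Big[\alpha\max_{\x}\sum_{t=1}^TW(\M_t,\x)
-\sum_{t=1}^TW(\M_t,\x_t)\Big].
\]
The model of \cite{rizk22} has $r=1$ and a constant sequence $\M_t$. In our
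algorithms, polynomial time means polynomial in $n,d,K,T$, and we ignore the finite
precision of real arithmetic.

\paragraph{Designs.}
Let $\psi$ map $\X$ to vectors that span a space of dimension at most $D$. One can
compute in polynomial time a distribution $\nu$ on $\X$ such that
$\Sigma=\E_{y\sim\nu}\psi(y)\psi(y)^\top$ is invertible on that space and
\begin{equation}\label{eq:design}
\psi(x)^\top\Sigma^{-1}\psi(x)\le 2D\qquad\text{for all }x\in\X
\end{equation}
\cite{kw,khachiyan}. We call $\nu$ a \emph{design} for $\psi$.

\section{Coordinating agents with known matrices}\label{sec:offline}

Fix $\M\in\K$ and let $f_i(z)=\max_{a\in\X}a^\top M_iz$. If the neighbors of $i$
play arms $y_j$, the best response of $i$ earns $f_i(\sum_{j\in\N_i}y_j)$. The
function $f_i$ is subadditive, so this is at most $\sum_{j\in\N_i}f_i(y_j)$. The
sum of these upper bounds is easy to maximize. With
$\bar x_j\in\argmax_{x\in\X}\sum_{i\in\N_j}f_i(x)$, we have
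\begin{equation}\label{eq:relax}
\OPT(\M)\le\sum_{(i,j)\in E}f_i(\bar x_j).
\end{equation}
The right side lets an agent respond to each neighbor separately. To recover part
of it with a single response, we replace the arms $\bar x_j$ by random
\emph{proposals} $y_j$ that often coincide.

Let $D=\min(d,r)$. If $d\le r$, set $\psi(x)=x$. Otherwise let $\psi(x)\in\R^r$
list the values $f_i(x)$, with one agent $i$ per class.

\medskip
\noindent\textbf{Algorithm 1 (Propose and respond).}
\begin{enumerate}
\item Compute the arms $\bar x_j$, a design $\nu$ for $\psi$, and
$c(x,y)=|\psi(x)^\top\Sigma^{-1}\psi(y)|$.
\item Do one of the following, each with probability $1/2$.
\begin{enumerate}
\item Draw $y\sim\nu$ and set $y_j=y$ for every $j$.
\item For each $y$ in the support of $\nu$, draw an independent exponential time
$t_y$ of rate $\nu(y)$. Set $y_j\in\argmin_y t_y/c(\bar x_j,y)^2$, with $t/0=\infty$.
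\end{enumerate}
\item Each agent $i$ tosses an independent fair coin. On heads it plays $y_i$. On
tails it plays an arm in $\argmax_{a\in\X}a^\top M_i\sum_{j\in\N_i}y_j$.
\end{enumerate}

\begin{theorem}\label{thm:round}
For any arms $(\bar x_j)_{j\in V}$, the proposals of step 2 satisfy, for every
agent $i$,
\begin{equation}\label{eq:reverse}
\E\,f_i\Big(\sum_{j\in\N_i}y_j\Big)\ \ge\ \frac{2}{9\sqrt D}\sum_{j\in\N_i}f_i(\bar x_j).
\end{equation}
Consequently, Algorithm 1 returns $\x$ with $\E\,W(\M,\x)\ge\OPT(\M)/(18\sqrt D)$.
\end{theorem}

\emph{Why are there two kinds of proposals?}
An agent that values much of the design is served by step 2(a). An agent that
values only a small part of it can have a large right side in \eqref{eq:reverse}
only if its neighbors' arms are strongly correlated with that part. In step 2(b),
many of these neighbors then select the same arm. The proof balances the two cases
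without a logarithmic loss.

A different algorithm does better when there are few arms.

\begin{prop}\label{prop:K}
A randomized polynomial-time algorithm returns, for every $\M\in\K$, a joint arm
$\x$ with $\E\,W(\M,\x)\ge\OPT(\M)/(12\lceil K^{1/3}\rceil)$.
\end{prop}

\section{An $\alpha$-no-regret algorithm against an adversary}\label{sec:online}

We may assume that $\X$ spans $\R^d$, since restricting to its span only improves
the bounds. Let $\nu_0$ be a design for the identity map. Change coordinates so
that $\E_{\nu_0}xx^\top=I$, which gives $\|x\|^2\le2d$ on $\X$. Define an inner
product on profiles and a feature map by
\[
\langle\mathbf A,\mathbf B\rangle=\frac1m\sum_i\Delta_i\operatorname{tr}(A_i^\top B_i),
\qquad
\phi(\x)_i=\frac1{\Delta_i}\sum_{j\in\N_i}x_ix_j^\top .
\]
Then $W(\M,\x)=m\langle\M,\phi(\x)\rangle$. Norms of profiles and projections $\Pi$
refer to this inner product.

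Let $\mathcal O$ be one of the algorithms of Section~\ref{sec:offline}, and let
$\beta$ be a ratio that it guarantees. Put $b=2\beta d$ and $\Gamma=4d(1+\sigma)$,
and let $\mathcal Z$ be the ball of radius $b$ around $0$.

\medskip
\noindent\textbf{Algorithm 2.} Set $\mathbf z_1=0$. For $t=1,\dots,T$:
\begin{enumerate}
\item Set $\mathbf P_{t,1}=0$. For $s=1,\dots,T$, compute
\[
\mathbf a_{t,s}=\mathcal O(\mathbf P_{t,s}),\qquad
\mathbf P_{t,s+1}=\Pi_\K\Big(\mathbf P_{t,s}
-\frac{\phi(\mathbf a_{t,s})-\mathbf z_t}{4d\sqrt T}\Big).
\]
Let $\bar{\mathbf P}_t=\frac1T\sum_{s\le T}\mathbf P_{t,s}$.
\item With probability $1/2$, play $\mathbf a_{t,s}$ for a uniform $s\le T$ and set
$\hat\M_t=0$. Otherwise draw all arms independently from $\nu_0$, play them, and set
$\hat M_{t,i}=\frac2{\Delta_i}\sum_{j\in\N_i}Y_t^{(i,j)}x_{t,i}x_{t,j}^\top$.
\item Set $\mathbf z_{t+1}=\Pi_{\mathcal Z}\big(\mathbf z_t
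+\frac{b}{\Gamma\sqrt T}(\hat\M_t-\bar{\mathbf P}_t)\big)$.
\end{enumerate}
Projection onto $\K$ is a convex quadratic program of polynomial size, so the
algorithm runs in polynomial time.

\begin{theorem}\label{thm:regret}
Let $\alpha$ be any of $1/(36\sqrt d)$, $1/(36\sqrt r)$ and
$1/(24\lceil K^{1/3}\rceil)$. With $\beta=2\alpha$ and the corresponding
$\mathcal O$, Algorithm 2 satisfies, against every adversary,
\[
R_\alpha(T)\le\big(16\alpha(1+\sigma)d^2+2d\big)\,m\sqrt T .
\]
In particular, $R_\alpha(T)\le3(1+\sigma)\,d^{3/2}m\sqrt T$ for $\alpha=1/(36\sqrt d)$.
\end{theorem}

In the last bound, neither $\alpha$ nor the regret depends on the number of arms or
of distinct matrices.

\section{Influence of the problem parameters on the best $\alpha$}\label{sec:lower}

Fix an arm set $\X$. Call a randomized learner \emph{efficient $\alpha$-no-regret
on $\X$} if it runs in time $\mathrm{poly}(n,T)$ and has
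$R_\alpha(T)\le\mathrm{poly}(n)\,T^{1-\gamma}$ for some $\gamma>0$. The polynomials
and $\gamma$ may depend arbitrarily on $\X$.

\begin{theorem}\label{thm:hard}
There is an absolute constant $C$ such that, unless
$\mathrm{NP}\subseteq\mathrm{BPP}$, the following hold for all sufficiently large
$d$, $r$ and $K$.
\begin{enumerate}
\item[(i)] On some finite $\X\subset\R^d$, no learner is efficient
$\alpha$-no-regret with $\alpha\ge C\sqrt{\ln d/d}$.
\item[(ii)] On some finite $\X$, no learner is efficient $\alpha$-no-regret with
$\alpha\ge C/\sqrt r$, even for instances with at most $r$ classes.
\item[(iii)] On the canonical basis of $\R^K$, no learner is efficient
$\alpha$-no-regret with $\alpha\ge C(\ln K)^{4/3}/K^{1/3}$.
\end{enumerate}
These statements hold even if the graph is bipartite, there is no noise, and the
matrices are constant in time and given to the learner.
\end{theorem}

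With a single matrix, bipartite graphs allow $\alpha=1$ \cite{rizk22}. The loss in
Theorem~\ref{thm:hard} is therefore caused entirely by the differences between
agents.

\emph{Which arm sets are the hardest?}
The canonical basis of $\R^d$ is not among them, since its best factor is
$\tilde\Theta(d^{-1/3})$. Part (i) uses positive semidefinite matrices $HH^\top$ as
arms, where $H$ is a sign matrix with about $\sqrt d$ rows and $\sqrt{\ln d}$
columns. Their normalized inner products are nonnegative. They are of constant
order between $H$ and a noisy copy of $H$, and of order $\sqrt{\ln d/d}$ between
unrelated matrices.

\section{Conclusion \& discussions}

When each agent has its own matrix, the best efficiently learnable fraction of the
optimum is $\tilde\Theta(d^{-1/2})$. Up to a factor $O(\sqrt{\log d})$, this
fraction is the same for known fixed matrices and for adversarial matrices seen
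through bandit feedback. Our bounds in $r$ match up to a constant, while gaps of
$\sqrt{\ln d}$ and $(\ln K)^{4/3}$ remain in the other two parameters. Each
impossibility result restricts one parameter, and the joint dependence on
$(d,r,K)$ is open. We have not optimized the coefficient of $\sqrt T$ or the
constants in $\alpha$. For one fixed matrix, the guarantee of \cite{rizk22} remains
the better one.

\appendix

\section{Proof of Theorem~\ref{thm:round}}

Fix an agent $i$ and write $f=f_i$. Let $\E_j$ denote the average over $j\in\N_i$
and $\E_y$ the expectation over $y\sim\nu$.

\paragraph{Step 1: expansion in the design.}
For every $x\in\X$,
\begin{equation}\label{eq:expand}
f(x)\le\E_y\,c(x,y)f(y),\qquad \E_y\,c(x,y)^2\le2D .
\end{equation}
The second bound is \eqref{eq:design}. For the first, start from the identity
\[
\psi(x)=\E_y\big[(\psi(x)^\top\Sigma^{-1}\psi(y))\,\psi(y)\big].
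\]
There is a linear form $L$ with $L(\psi(x))=f(x)$ and $0\le L(\psi(y))\le f(y)$ for
all $y\in\X$. If $\psi$ is the identity, take $L(z)=a^\top M_iz$ with $a$ a best
response to $x$. Otherwise take the coordinate of the class of $i$. Applying $L$ to
the identity proves the bound.

Put $k_j(y)=c(\bar x_j,y)^2/(2D)$ and $\bar k(y)=\E_jk_j(y)$, so that
$\E_yk_j\le1$ and $\E_y\bar k\le1$. Equip $\X\times(0,\infty)$ with the measure
$\mu=\nu\otimes dt$ and define
\[
g(y,t)=f(y)\,\E_j\,e^{-t/k_j(y)},\qquad I=\int g(y,t)\,t^{-1/2}\,d\mu ,
\]
where $e^{-t/0}=0$. Then $0\le g(y,t)\le f(y)$ and
$\int_0^\infty g(y,t)\,dt=f(y)\bar k(y)$. Since
$\int_0^\infty e^{-t/k}t^{-1/2}dt=\sqrt{\pi k}$, \eqref{eq:expand} gives
\begin{equation}\label{eq:Ilow}
I\ge\sqrt{\pi/(2D)}\;\E_jf(\bar x_j).
\end{equation}

\paragraph{Step 2: an upper bound on $I$.}
The measure $\mu$ is infinite and has no atoms, and $g$ is integrable. Hence there
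are $\lambda\ge0$ and a set $A$ with $\mu(A)=1$ such that $g\ge\lambda$ on $A$ and
$g\le\lambda$ outside $A$. They satisfy
\[
\int_Ag\,d\mu=\lambda+\int(g-\lambda)_+\,d\mu .
\]
Split $g=\min(g,\lambda)+(g-\lambda)_+$ and fix $y$. The first part is at most
$\lambda$, and its integral in $t$ is at most $f\bar k$. Because $t^{-1/2}$ is
decreasing, the weighted integral is largest when this part equals $\lambda$ on an
initial interval. Thus
\[
\int_0^\infty\min(g,\lambda)\,t^{-1/2}dt\le2\sqrt{\lambda f\bar k}\le\lambda\bar k+f .
\]
For the second part, use $g\le f$ and $\int_0^1(t^{-1/2}-1)\,dt=1$ to get
\[
\int_0^\infty(g-\lambda)_+\,t^{-1/2}dt\le\int_0^\infty(g-\lambda)_+\,dt+f .
\]
Adding the two bounds and averaging over $y$ yields
\begin{equation}\label{eq:Iup}
I\le2\,\E_yf(y)+\int_Ag\,d\mu .
\end{equation}

\paragraph{Step 3: the value of the proposals.}
Let $Z=f(\sum_{j\in\N_i}y_j)/\Delta_i$. Under step 2(a), $\E Z=\E_yf(y)$.

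For step 2(b), let $\mathcal P$ be a Poisson process of intensity $\mu$, and let
$t_y$ be the time of its first point above $y$. Agent $j$ then selects the point
$(y,t)\in\mathcal P$ that minimizes $t/k_j(y)$. Let $N_p$ be the fraction of
neighbors of $i$ that select the point $p=(y,t)$. Rewards are nonnegative, so
responding optimally to $y$ shows that $Z\ge f(y)N_p$. Therefore
\[
Z\ge\sum_{p=(y,t)\in\mathcal P\cap A}f(y)\,N_p\,\one[\mathcal P\cap A=\{p\}].
\]
If $k_j(y)>0$, agent $j$ selects $p$ whenever no other point lies in
\[
C_{j,p}=\{(y',t'):t'\le t\,k_j(y')/k_j(y)\},
\]
and $\mu(C_{j,p})\le t/k_j(y)$. The Mecke formula \cite{lp} states that
$\E\sum_{p\in\mathcal P}F(p,\mathcal P\setminus\{p\})=\int\E F(p,\mathcal P)\,d\mu(p)$
for measurable $F\ge0$. It gives
\[
\E Z\ge\int_Af(y)\,\E_j\big[\one[k_j(y)>0]\,e^{-\mu(A\cup C_{j,p})}\big]\,d\mu
\ge e^{-1}\int_Ag\,d\mu .
\]
By \eqref{eq:Iup}, the equal mixture of steps 2(a) and 2(b) has $\E Z\ge I/(2e)$.
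Inequality \eqref{eq:reverse} now follows from \eqref{eq:Ilow} and
$2e\sqrt{2/\pi}<9/2$.

\paragraph{Step 4: responses.}
Condition on the proposals. For each edge $(i,j)$, with probability $1/4$ agent $i$
plays its best response and agent $j$ plays $y_j$. All other outcomes give
nonnegative rewards, so
\begin{equation}\label{eq:quarter}
\E[W(\M,\x)\mid\mathbf y]\ge\tfrac14\Phi(\mathbf y),\qquad\text{where }
\Phi(\mathbf y)=\sum_if_i\Big(\sum_{j\in\N_i}y_j\Big).
\end{equation}
Together with \eqref{eq:relax} and \eqref{eq:reverse}, this proves the theorem. \qed

\section{Proof of Proposition~\ref{prop:K}}

Let $k=\lceil K^{1/3}\rceil$ and $F_i=\sum_{x\in\X}f_i(x)$. For each $i$, start from
the function $h_i=0$ on $\X$. Repeat $k$ times: replace $h_i(x)$ by
$\max(h_i(x),a^\top M_ix)$, using the arm $a$ that increases $\sum_xh_i(x)$ the most.
The $k$ increases sum to at most $F_i$, and the increase offered by a fixed arm can
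only shrink. At the end, therefore,
\begin{equation}\label{eq:greedy}
\sum_x\big(a^\top M_ix-h_i(x)\big)_+\le F_i/k\qquad\text{for all }a\in\X .
\end{equation}

Let $\x^\star$ be an optimal joint arm. Let $n_i(x)$ count the neighbors of $i$ that
play $x$ in it, and set $\Lambda_i=\max_xf_i(x)n_i(x)$. Put
$g_i(x)=(x_i^{\star\top}M_ix-h_i(x))_+$, which is at most $f_i(x)$. By
Cauchy--Schwarz, \eqref{eq:greedy} and $K\le k^3$,
\[
\sum_xg_in_i\le\Big(\sum_xg_i\Big)^{1/2}\Big(\sum_xg_in_i^2\Big)^{1/2}
\le\sqrt{\frac{F_i}k\Lambda_i\Delta_i}
\le\frac k2\Big(\frac{\Delta_iF_i}K+\Lambda_i\Big).
\]
Summing over the agents gives
\begin{equation}\label{eq:three}
\OPT(\M)\le\sum_{(i,j)\in E}h_i(x_j^\star)
+\frac k2\sum_i\frac{\Delta_iF_i}K+\frac k2\sum_i\Lambda_i .
\end{equation}
We give one rule for the proposals for each of the three terms.
\begin{enumerate}
\item Take $y_j\in\argmax_x\sum_{i\in\N_j}h_i(x)$. The best response of $i$ is at
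least as good as the average of its $k$ greedy arms. Hence
$\Phi(\mathbf y)\ge\frac1k\sum_Eh_i(y_j)\ge\frac1k\sum_Eh_i(x_j^\star)$.
\item Give all agents the same uniformly random arm. Then
$\E\Phi=\sum_i\Delta_iF_i/K$.
\item Maximize $\sum_{(i,j)\in E}\sum_xf_i(x)\min(q_i(x),p_j(x))$ over distributions
$q_i,p_j$ on $\X$. This is a linear program, and point masses show that its value is
at least $\sum_i\Lambda_i$. Draw independent standard exponentials $t_x$, and set
$y_j=\argmin_xt_x/p_j(x)$ and $y_i'=\argmin_xt_x/q_i(x)$. If $p_j(x)q_i(x)>0$, then
\[
\Pr[y_j=y_i'=x]
=\Big(\sum_{x'}\max\Big\{\frac{p_j(x')}{p_j(x)},\frac{q_i(x')}{q_i(x)}\Big\}\Big)^{-1}
\ge\tfrac12\min(q_i(x),p_j(x)).
\]
Since $\Phi(\mathbf y)\ge\sum_Ef_i(y_i')\one[y_j=y_i']$, we get
$\E\Phi\ge\frac12\sum_i\Lambda_i$.
\end{enumerate}
By \eqref{eq:three}, a uniformly chosen rule has $\E\Phi\ge\OPT(\M)/(3k)$. Finish
with step 3 of Algorithm 1 and apply \eqref{eq:quarter}. \qed

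\section{Proof of Theorem~\ref{thm:regret}}

In the coordinates of Section~\ref{sec:online}, $\|\phi(\x)\|\le2d$. Also
$\|\M\|\le1$ on $\K$, because
$\|M_i\|_F^2=\E_{x,x'\sim\nu_0}(x^\top M_ix')^2\le1$. The function
$v(\M)=\max_\x\langle\M,\phi(\x)\rangle$ is sublinear and $2d$-Lipschitz on the space
of all profiles.

We use the following bound \cite{zink} twice. Projected gradient descent started at
$0$, with step $\eta$ and linear losses $\mathbf g_s$, has regret at most
$\|\mathbf u\|^2/(2\eta)+\frac\eta2\sum_s\|\mathbf g_s\|^2$ against every feasible
point $\mathbf u$.

\paragraph{The inner loop.}
Its losses $\phi(\mathbf a_{t,s})-\mathbf z_t$ have norm at most $4d$. Comparing with
$\M_t\in\K$ gives
\[
\frac1T\sum_s\langle\mathbf P_{t,s}-\M_t,\phi(\mathbf a_{t,s})-\mathbf z_t\rangle
\le\frac{4d}{\sqrt T}.
\]
The guarantee of $\mathcal O$ gives
$\E\langle\mathbf P_{t,s},\phi(\mathbf a_{t,s})\rangle\ge\beta\,\E\,v(\mathbf P_{t,s})$.
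Write $\bar\phi_t=\frac1T\sum_s\phi(\mathbf a_{t,s})$. Summing over $t$ and using
sublinearity,
\begin{equation}\label{eq:inner}
\E\sum_t\langle\M_t,\bar\phi_t\rangle\ge
\beta\,\E\,v\Big(\sum_t\bar{\mathbf P}_t\Big)
+\E\sum_t\langle\M_t-\bar{\mathbf P}_t,\mathbf z_t\rangle-4d\sqrt T .
\end{equation}

\paragraph{The outer loop.}
Condition on the past, on $\M_t$ and on the inner loop of round $t$. In an
exploration round, neighbors have independent arms with second moment $I$. Hence
$\hat\M_t$ has conditional mean $\M_t$. Its conditional second moment is at most
$\frac12(4d)^2(1+\sigma^2)$. It follows that $\mathbf g_t=\hat\M_t-\bar{\mathbf P}_t$
satisfies $\E\|\mathbf g_t\|^2\le\Gamma^2$. Orthogonality of martingale increments
also gives $\E\|\sum_t(\hat\M_t-\M_t)\|\le\Gamma\sqrt T$. Comparing with the best
point of $\mathcal Z$,
\begin{align*}
\E\sum_t\langle\M_t-\bar{\mathbf P}_t,\mathbf z_t\rangle
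=\E\sum_t\langle\mathbf g_t,\mathbf z_t\rangle
&\ge b\,\E\Big\|\sum_t\mathbf g_t\Big\|-b\Gamma\sqrt T\\
&\ge b\,\E\Big\|\sum_t(\M_t-\bar{\mathbf P}_t)\Big\|-2b\Gamma\sqrt T .
\end{align*}
Insert this in \eqref{eq:inner}. As $\beta v$ is $b$-Lipschitz,
\[
\E\sum_t\langle\M_t,\bar\phi_t\rangle\ge
\beta\,\E\,v\Big(\sum_t\M_t\Big)-(2b\Gamma+4d)\sqrt T .
\]
Exploration rounds have nonnegative expected reward, so the learner earns at least
$m/2$ times the left side. Thus $R_{\beta/2}(T)\le(b\Gamma+2d)\,m\sqrt T$, and
$b\Gamma=16\alpha(1+\sigma)d^2$. \qed

\section{Proof of Theorem~\ref{thm:hard}}

\subsection{Preliminaries}

A \emph{weighted instance} consists of \emph{receivers} $i$ with matrices $M_i$
giving rewards in $[0,1]$, \emph{senders} $j$ with the zero matrix, and a
distribution $\omega$ on receiver--sender pairs. Its value is
$\max_\x\E_{(i,j)\sim\omega}\,x_i^\top M_ix_j$. The first lemma removes the weights
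by a standard argument, as in \cite{cst}.

\begin{lemma}\label{lem:gap}
Fix $\X$ and $c_1>c_0>0$. Suppose it is NP-hard to distinguish weighted instances of
value at least $c_1$ from those of value at most $c_0$. Then an efficient
$\alpha$-no-regret learner on $\X$ with $\alpha>c_0/c_1$ implies
$\mathrm{NP}\subseteq\mathrm{BPP}$. The learner is only run on bipartite graphs,
without noise, with the matrices of the weighted instance.
\end{lemma}

\begin{proof}
We may assume $\alpha\le1$. Put $\varepsilon=(\alpha c_1-c_0)/4$. Replace each of the
$n_0$ agents by $J$ copies. Join each copy of $i$ to each copy of $j$, in both
directions, independently with probability $\omega(i,j)$.

The reward of a fixed joint arm is a sum of independent $[0,1]$ variables. Its mean
is $J^2$ times the expected weighted reward obtained by keeping one random copy of
each agent, and in particular is at most $J^2$. By Bernstein's inequality, it
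deviates from its mean by more than $\varepsilon J^2$ with probability at most
$2e^{-\varepsilon^2J^2/3}$. There are $K^{n_0J}$ joint arms. For
$J=\lceil(3n_0\ln K+30)/\varepsilon^2\rceil$, with probability at least $0.99$ the
number $\OPT/J^2$ is therefore within $\varepsilon$ of the weighted value. Condition
on such a graph.

Run the learner for a polynomial horizon $T$ such that
$R_\alpha(T)/T\le\varepsilon J^2$. If the value is at least $c_1$, its expected
average reward is at least
$(\alpha c_1-2\varepsilon)J^2=(c_0+2\varepsilon)J^2$. No reward exceeds $2J^2$, so
with probability at least $\varepsilon/2$ it plays a joint arm with reward above
$(c_0+\varepsilon)J^2$. If the value is at most $c_0$, no such joint arm exists.
Repeating the run $O(1/\varepsilon)$ times separates the two cases.
\end{proof}

A \emph{unique game} $\mathcal U$ with alphabet $[Q]$ is a distribution on triples
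$(u,v,\pi)$, where $u$ and $v$ range over disjoint finite sets and $\pi$ is a
permutation of $[Q]$. Its value $\val(\mathcal U)$ is the maximum over labelings
$\chi$ of $\Pr[\pi(\chi(u))=\chi(v)]$. If each $p_v$ is a nonnegative vector of sum
at most $1$, labeling $v$ at random according to $p_v$ shows that
\begin{equation}\label{eq:decode}
\E_u\max_s\E_{v,\pi|u}\;p_v(\pi(s))\le\val(\mathcal U).
\end{equation}
For a string $w$, define $\pi w$ by $(\pi w)_{\pi(s)}=w_s$. A
\emph{$\rho$-correlated copy} of $w$ keeps each coordinate with probability $\rho$
and resamples it uniformly otherwise, independently across coordinates. Let $T_\rho$
be the associated averaging operator, which is positive semidefinite, and let
$\Stab_\rho(h)=\E[h\,T_\rho h]$. We use three published results.
\begin{enumerate}
\item[(F1)] For every $\delta>0$ there is $Q$ such that it is NP-hard to distinguish
unique games on $[Q]$ of value at least $1/3$ from those of value at most $\delta$.
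This is a consequence of the 2-to-2 Games Theorem \cite{kms}.
\item[(F2)] For $R\ge2$, $0\le\rho<1$ and $\varepsilon>0$, there are $k$ and
$\tau>0$, independent of $Q$, with the following property. If $h:[R]^Q\to[0,1]$ has
all its influences of degree at most $k$ bounded by $\tau$, then
$\Stab_\rho(h)\le(\E h)^{2/(1+\rho)}+\varepsilon$. This is Majority Is Stablest on
product spaces \cite{moo}, with the Gaussian stability bounded by hypercontractivity.
\item[(F3)] On the Boolean cube, $\|T_\rho h\|_q\le\|h\|_p$ whenever $1\le p\le q$
and $\rho^2\le(p-1)/(q-1)$ \cite{od}.
\end{enumerate}
The next two lemmas are the argument of \cite{kkmo}, in the form that we need.

\begin{lemma}\label{lem:long}
For $R\ge2$, $0\le\rho<1$ and $\varepsilon>0$, there is $\delta>0$ with the following
property. Let $\val(\mathcal U)\le\delta$, let $g_v:[R]^Q\to[0,1]$ be arbitrary, and
put $h_u(w)=\E_{v,\pi|u}\,g_v(\pi w)$. Then
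\[
\E_u\big(\Stab_\rho(h_u)-(\E h_u)^{2/(1+\rho)}\big)_+\le\varepsilon .
\]
\end{lemma}

\begin{proof}
Take $k,\tau$ from (F2) with error $\varepsilon/2$. Below, influences are those of
degree at most $k$. Let $\theta$ be the probability that $h_u$ has a coordinate $s$
of influence above $\tau$, and label such a $u$ by $s$. The expectation in the lemma
is at most $\varepsilon/2+\theta$.

Influences are convex and at most $1$. So for such a $u$, with conditional
probability at least $\tau/2$, the coordinate $\pi(s)$ has influence at least
$\tau/2$ on $g_v$. Each $g_v$ has at most $2k/\tau$ coordinates of this kind.
Labeling $v$ by a random one gives $\theta\tau^2/(4k)\le\delta$. Take
$\delta=\varepsilon\tau^2/(8k)$.
\end{proof}

\begin{lemma}\label{lem:ug}
For $R\ge2$ and rational $\rho\in(0,1)$, it is NP-hard to distinguish unique games on
$[R]$ of value at least $\rho/9$ from those of value at most
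$2R^{-(1-\rho)/(1+\rho)}$, whenever the first number is the larger.
\end{lemma}

\begin{proof}
Take $\mathcal U$ from (F1), with $\delta$ from Lemma~\ref{lem:long} for
$\varepsilon=R^{-2}$. Each side of the new game has a vertex for every $v$ and every
orbit of $\mathbb Z_R^Q$ under addition of constants. After fixing representatives
of the orbits, a labeling is a pair of families
$F_v,F_v':\mathbb Z_R^Q\to\mathbb Z_R$ that commute with addition of constants. Draw
$u$, two independent pairs $(v,\pi)$ and $(v',\pi')$ given $u$, a uniform $w$, and a
$\rho$-correlated copy $w'$. The constraint $F_v(\pi w)=F'_{v'}(\pi'w')$ is a
bijection between two labels.

If a labeling $\chi$ of $\mathcal U$ has value at least $1/3$, use
$F_v(z)=F_v'(z)=z_{\chi(v)}$. By Jensen's inequality, both triples are satisfied with
probability at least $1/9$. The new value is then at least $\rho/9$.

If $\val(\mathcal U)\le\delta$, form $h_{u,a}$ and $h'_{u,a}$ from $\one[F_v=a]$ and
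$\one[F_v'=a]$ as in Lemma~\ref{lem:long}. They have mean $1/R$. The labeling has
value
\[
\sum_a\E_u\E[h_{u,a}T_\rho h'_{u,a}]
\le\sum_a\E_u\frac{\Stab_\rho(h_{u,a})+\Stab_\rho(h'_{u,a})}2
\le R\big(R^{-2/(1+\rho)}+R^{-2}\big),
\]
which is at most $2R^{-(1-\rho)/(1+\rho)}$.
\end{proof}

In each reduction below, $\X$ is fixed and each vertex of the game gives a constant
number of agents. The reductions therefore run in polynomial time.

\subsection{Part (i): the dimension}

Let $N=\lfloor\sqrt{d/2}\rfloor$, $R=N^2$ and $k=\lceil\sqrt{\ln R}\,\rceil$. For
large $d$ we have $2k^2\le N$. Let $\Omega=\{\pm1\}^{N\times k}$ and
$\Omega_0=\{H\in\Omega:\|H\|_{\mathrm{op}}^2\le2N\}$. A uniform $H\in\Omega$ has
$\E\|H^\top H-NI\|_F^2\le k^2N\le N^2/2$, so $|\Omega_0|\ge|\Omega|/2$ by Markov's
inequality. For $G\in\R^{N\times k}$ and $H\in\Omega_0$, put
\[
\kappa(G,H)=\frac{\|H^\top G\|_F^2}{2kN^2}
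=\frac{\operatorname{tr}(GG^\top HH^\top)}{2kN^2}.
\]
Then $\kappa(G,H)\in[0,1]$ for $G\in\Omega$, and $\kappa(H,H)\ge1/2$.

Let $\tau=5k/N$. Call a tuple $S\in\Omega^R$ \emph{regular} if
\[
\sum_{s=1}^R\big(\kappa(S_s,H)-\tau\big)_+\le8\qquad\text{for every }H\in\Omega_0 .
\]
Regularity will let us read any arm as a distribution on the labels $s$.

\begin{lemma}\label{lem:wishart}
(a) Let $H\in\Omega_0$. Let $\xi_1,\dots,\xi_R$ be random $N\times k$ matrices, each
with independent centered entries that lie in intervals of length $2$. Then
$\E\max_s\kappa(\xi_s,H)\le\tau$.

(b) A uniform $S\in\Omega^R$ is regular with probability at least $1-1/N$.
\end{lemma}

\begin{proof}
Put $\theta=kN/4$ and $\lambda=1/(8N)$, so that
$\theta\kappa(\xi,H)=\lambda\|H^\top\xi\|_F^2$. Let $Z$ be a standard Gaussian
$k\times k$ matrix. For $\xi$ as in (a), Hoeffding's lemma gives
\[
\E e^{\theta\kappa(\xi,H)}
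=\E e^{\sqrt{2\lambda}\operatorname{tr}((HZ)^\top\xi)}
\le\E e^{\lambda\|HZ\|_F^2}
=\det(I-2\lambda H^\top H)^{-k/2}\le e^{k^2/4}.
\]
The last step uses $2\lambda\|H\|_{\mathrm{op}}^2\le1/2$, the bound
$(1-x)^{-1}\le e^{2x}$ on $[0,1/2]$, and $\operatorname{tr}H^\top H=kN$. Hence
$\E\max_s\kappa(\xi_s,H)\le(\ln R+k^2/4)/\theta\le\tau$, which is (a).

For (b), $\theta\tau=5k^2/4$ gives
$\E e^{\theta(\kappa(S_s,H)-\tau)_+}\le1+e^{-k^2}\le1+1/R$. The $S_s$ are
independent, so a fixed $H$ violates regularity with probability at most
$e^{1-8\theta}=e^{1-2kN}$. A union bound over at most $2^{kN}$ matrices $H$ leaves
$e^{1-kN}\le1/N$.
\end{proof}

\paragraph{Construction.}
The arms lie in $\R^R\times\R^{N\times N}$, whose dimension is $2N^2\le d$. They are
the vectors $(e_s,0)$ for $s\in[R]$ and $(0,HH^\top)$ for $H\in\Omega_0$. We refer to
them as $s$ and $H$.

Take $\mathcal U$ from Lemma~\ref{lem:ug} with $\rho=1/5$. Its value is at least
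$1/45$ or at most $2R^{-2/3}$. The receivers are the pairs $(u,B)$ and the senders
are the pairs $(v,S)$, with $B,S\in\Omega^R$. The matrix of $(u,B)$ represents the
bilinear form
\[
\big((a,Y),(a',Y')\big)\mapsto
\frac1{2kN^2}\sum_sa_s\operatorname{tr}(B_sB_s^\top Y').
\]
It pays $\kappa(B_s,H)$ when the receiver plays $s$ and the sender plays $H$. It pays
$0$ on all other pairs of arms.

To sample from $\omega$, draw $(u,v,\pi)\sim\mathcal U$, a uniform $B$, and a
$\frac17$-correlated copy $\tilde B$ of $B$, viewed as a string of $RNk$ bits. Output
the receiver $(u,B)$ and the sender $(v,\pi\tilde B)$. Given $(u,v,\pi,\tilde B)$, we
have
\begin{equation}\label{eq:noise}
B_s=\tfrac17\tilde B_s+\xi_s,
\end{equation}
where the $\xi_s$ are as in Lemma~\ref{lem:wishart}(a).

\paragraph{Games of large value.}
Let $\chi$ have value at least $1/45$. The receiver $(u,B)$ plays $\chi(u)$. The
sender $(v,S)$ plays $S_{\chi(v)}$ if this matrix is in $\Omega_0$, and any arm
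otherwise. With probability at least $1/90$, the triple is satisfied and
$H=\tilde B_{\chi(u)}$ lies in $\Omega_0$, so that the sender plays $H$. By
\eqref{eq:noise} and convexity, the conditional expected reward is then at least
$\kappa(H,H)/49\ge1/98$. The instance has value at least $1/8820$.

\paragraph{Games of small value.}
Fix a joint arm. We may assume that each receiver plays some $s$ and each sender
$(v,S)$ plays some $H(v,S)\in\Omega_0$, because the other choices give zero. Define
\[
g_{v,s}(S)=\tfrac18\one[S\text{ regular}]\big(\kappa(S_s,H(v,S))-\tau\big)_+,
\qquad
h_{u,s}(B)=\E_{v,\pi|u}\;g_{v,\pi(s)}(\pi B),
\]
and let $\mu_{u,s}$ be the mean of $h_{u,s}$. Regularity gives $\sum_sg_{v,s}\le1$,
and hence $\sum_sh_{u,s}\le1$. Applying \eqref{eq:decode} to $p_v(s)=\E g_{v,s}$
yields
\begin{equation}\label{eq:mu}
\E_u\max_s\mu_{u,s}\le2R^{-2/3}.
\end{equation}

On a sampled edge, write $H=H(v,\pi\tilde B)$. Since $\kappa(\cdot,H)$ is a
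nonnegative quadratic form, \eqref{eq:noise} gives, for every $s$,
\begin{align*}
\kappa(B_s,H)&\le\tfrac2{49}\kappa(\tilde B_s,H)+2\kappa(\xi_s,H)\\
&\le g_{v,\pi(s)}(\pi\tilde B)+\tfrac\tau8
+\tfrac18\one[\tilde B\text{ not regular}]+2\max_{s'}\kappa(\xi_{s'},H).
\end{align*}
The last three terms do not depend on $s$. The arm $H$ is determined by
$(v,\pi,\tilde B)$, so Lemma~\ref{lem:wishart} bounds their total expectation by
$3\tau$. The receiver's choice of $s$ depends only on $(u,B)$. The weighted reward is
therefore at most
\[
3\tau+\E_{u,B}\max_s\,(T_{1/7}h_{u,s})(B).
\]
By (F3) and $0\le h_{u,s}\le1$, we have
$\|T_{1/7}h_{u,s}\|_8\le\|h_{u,s}\|_{8/7}\le\mu_{u,s}^{7/8}$. As
$\sum_s\mu_{u,s}\le1$,
\[
\E_B\max_sT_{1/7}h_{u,s}\le\Big(\sum_s\mu_{u,s}^7\Big)^{1/8}
\le\big(\max_s\mu_{u,s}\big)^{3/4}.
\]
By Jensen's inequality and \eqref{eq:mu}, the average over $u$ is at most
$(2R^{-2/3})^{3/4}\le2/N$. The instance has value at most $17k/N=O(\sqrt{\ln d/d})$.
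Lemma~\ref{lem:gap} proves (i).

\subsection{Part (ii): the number of classes}

Take a projective plane of prime order with $P\le r-1$ points, $P$ lines, and
$q=\Omega(\sqrt r)$ points on each line. Bertrand's postulate provides one.

We need an integer $R$ and permutations $b_{\ell,c}$ of $[R]$, one for each line
$\ell$ and point $c\in\ell$, such that the graph $\mathcal L$ with edges
$\{(\ell,s),(c,b_{\ell,c}(s))\}$ has girth above $2Pq^4$. Such a lift of the
incidence graph exists by a standard argument. In a graph of girth $g$, a random
two-fold lift has the same expected number of $g$-cycles, while the trivial lift has
twice as many. Some two-fold lift therefore has fewer, and none has shorter cycles.
Repeating this raises the girth as far as needed.

\paragraph{Construction.}
Take $\mathcal U$ from (F1), with $\delta$ from Lemma~\ref{lem:long} for $\rho=1/4$
and $\varepsilon=1/(Rq^2)$. The arms are the canonical basis vectors indexed by pairs
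$(c,a)$ of a point and an element of $[R]$. The receivers are the triples
$(u,\ell,w)$ and the senders are the triples $(v,c,z)$, with $w,z\in[R]^Q$. A receiver
with line $\ell$ that plays $(c',s)$ against $(c,a)$ earns
$\one[c\in\ell,\ a=b_{\ell,c}(s)]$. Counting the senders, there are $P+1\le r$ classes.

To sample from $\omega$, draw $(u,v,\pi)\sim\mathcal U$, a uniform incident pair
$(\ell,c)$, and a uniform $w$. Let $w'$ be a $\frac12$-correlated copy of the string
$b_{\ell,c}(w)$, where $b_{\ell,c}$ acts on each coordinate. Output $(u,\ell,w)$ and
$(v,c,\pi w')$.

\paragraph{Games of large value.}
Given $\chi$ of value at least $1/3$, receivers use $s=w_{\chi(u)}$ and senders play
$(c,z_{\chi(v)})$. The reward is at least $1/6$.

\paragraph{Games of small value.}
Given the sender $(v,c,z)$, the line $\ell$ is uniform among the $q$ lines through
$c$, and only one of them contains a given second point. Senders that play a point
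other than their own thus contribute at most $1/q$.

Let $g_{v,c,a}(z)$ indicate that $(v,c,z)$ plays $(c,a)$. Form $h_{u,c,a}$ as in
Lemma~\ref{lem:long} and let $\mu_{u,c,a}$ be its mean, so that
$\sum_a\mu_{u,c,a}\le1$. The remaining reward is at most
\[
\E_{u,\ell,w}\max_s\frac1q\sum_{c\in\ell}
\big(T_{1/2}h_{u,c,b_{\ell,c}(s)}\big)(b_{\ell,c}(w)).
\]
Each term corresponds to an edge of $\mathcal L$. For fixed $u$, call $(c,a)$
\emph{heavy} if $\mu_{u,c,a}>q^{-4}$, and \emph{light} otherwise. At most $Pq^4$ pairs
are heavy. By the girth bound, the edges with a heavy endpoint form a forest. Root its
trees, and split the terms into three groups.
\begin{itemize}
\item The pair $(c,a)$ is heavy and is the parent of $(\ell,s)$. Each $(\ell,s)$ has
at most one such term, so this group contributes at most $1/q$.
\item The pair $(c,a)$ is a heavy child of $(\ell,s)$. Bound the maximum over $s$ by
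the sum. Each $(c,a)$ has at most one parent, so this group contributes at most
$\frac1{Pq}\sum_{c,a}\mu_{u,c,a}\le1/q$.
\item The pair $(c,a)$ is light. Since $\|T_{1/2}h\|_2^2=\Stab_{1/4}(h)$, this group
contributes, on average over $u$, at most
\[
\Big(\E_{u,c}\sum_{a\text{ light}}\Stab_{1/4}(h_{u,c,a})\Big)^{1/2}
\le\big(q^{-12/5}+R\varepsilon\big)^{1/2}\le\frac2q .
\]
Here we used Lemma~\ref{lem:long} and
$\sum_{a\text{ light}}\mu_{u,c,a}^{8/5}\le q^{-12/5}$.
\end{itemize}
The instance has value at most $5/q$, and Lemma~\ref{lem:gap} proves (ii).

\subsection{Part (iii): the number of arms}

Let $R$ be the largest integer with $R^3\lceil\ln R\rceil\le K$, and put
$L=R\lceil\ln R\rceil$. Take $\mathcal U$ from Lemma~\ref{lem:ug} with
$\rho=1/\lceil\ln R\rceil$. Its value is at least $\rho/9$ or at most
$2R^{-1+2\rho}\le15/R$.

\paragraph{Construction.}
Index $LR^2\le K$ basis vectors by the pairs $(c,a)\in[LR]\times[R]$. The other basis
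vectors always give zero and can be ignored. A receiver is a tuple
$(u,(c_l,b_l)_{l\le L})$, where $c_l\in[LR]$ and $b_l$ is a permutation of $[R]$. When
it plays $(c',s)$ against $(c,a)$, it earns $\one[\exists l:\ c_l=c,\ b_l(s)=a]$. A
sender is a triple $(v,c,b)$.

To sample from $\omega$, draw $(u,v,\pi)\sim\mathcal U$, independent uniform pairs
$(c_l,b_l)$, and a uniform index $l$. Output the corresponding receiver and the sender
$(v,c_l,b_l\circ\pi^{-1})$.

\paragraph{Games of large value.}
Given a labeling $\chi$, receivers use $s=\chi(u)$ and the sender $(v,c,b)$ plays
$(c,b(\chi(v)))$. Every satisfied triple earns $1$, so the value is at least $\rho/9$.

\paragraph{Games of small value.}
Let $(\hat c,\hat a)$ denote the arm of a sender, as a function of that sender. The
reward on a sampled edge is at most
\[
\one[\exists l'\ne l:\ c_{l'}=\hat c]+\one[b_l(s)=\hat a].
\]
The $c_{l'}$ with $l'\ne l$ are independent of the sender, so the first term has mean
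at most $1/R$. For the second, put
\[
h_{u,s}(c,b)=\Pr_{v,\pi|u}\big[\hat a(v,c,b\circ\pi^{-1})=b(s)\big]
\]
and let $\mu_{u,s}$ be its mean. Inequality \eqref{eq:decode} with
$p_v(s)=\Pr_{c,b}[\hat a(v,c,b)=b(s)]$ gives $\E_u\max_s\mu_{u,s}\le15/R$. For fixed
$u$, independence and the bound $e^x\le1+2x$ on $[0,1]$ give
\[
\E\max_s\frac1L\sum_lh_{u,s}(c_l,b_l)
\le\frac1L\ln\sum_s\big(\E e^{h_{u,s}}\big)^L
\le\frac{\ln R}L+2\max_s\mu_{u,s}.
\]
The instance thus has value at most $32/R$. The ratio of the two thresholds is
$288\lceil\ln R\rceil/R=O((\ln K)^{4/3}/K^{1/3})$, and Lemma~\ref{lem:gap} proves
(iii). \qed

\end{document}
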